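# A Short Proof of the Asymptotic Normality of MUSIC with Toeplitz Rectification for Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—The R-MUSIC method estimates Directions of Arrival (DoA) from a sample correlation matrix whose diagonals have been averaged. Vallet and Loubaton showed that its estimates are consistent and asymptotically Gaussian when the numbers $M$ of sensors and $N$ of snapshots grow proportionally. In this paper, we give a short, self-contained proof of their theorem, with the same bias and variance. One argument covers deterministic and Gaussian signals, at any noise level, for widely and closely spaced sources. It needs no discretization, random matrix theory, contour integral or Lindeberg condition, and it does not require the limit of the variance. It also extends the closely spaced result from two sources of equal power to any fixed number of sources with arbitrary powers.

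**Index Terms**—DoA estimation, Toeplitz rectification, large arrays, central limit theorem

## I. INTRODUCTION

Suppose that a uniform linear array of $M$ sensors records $N$ snapshots

$$\mathbf y_n=\sum_{k=1}^K\mathbf a(\theta_k)s_{k,n}+\mathbf v_n$$

of $K$ uncorrelated sources in white Gaussian noise, and that the DoA $\theta_1,\dots,\theta_K$ are to be estimated. The true correlation matrix is Toeplitz, but the Sample Correlation Matrix (SCM) is not. Averaging each diagonal of the SCM restores the structure [2], and running MUSIC on the result gives the R-MUSIC method.

For fixed $M$, the first order perturbation analysis of MUSIC is classical [3], [4]. For R-MUSIC with $M/N\to c>0$, the main result of Vallet and Loubaton [1, Ths. 3 and 4] is a Central Limit Theorem (CLT) at rate $M^{3/2}$. Their proof is the only one we know of, and it has four stages.

1. The rectified SCM is shown to be consistent, using a grid of $M^3$ frequencies, a concentration inequality and results on the norm of large random matrices.
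2. The consistency of the DoA estimates is imported from [5], [6].
3. The noise projector is expanded by contour integration, and Lindeberg's theorem is applied to the leading term.
4. The variance is bounded below by computing limits, separately for fixed DoA (where the computation is omitted) and for two close sources.

Other works bear on the first two stages. For real, centered, i.i.d. snapshots, Kabanava and Rauhut [7] obtain the rate $\log M/\sqrt N$ from a sampling inequality for trigonometric polynomials and a Hanson–Wright inequality. A circulant embedding also reduces the grid to $\mathcal O(M)$ points [8, App. G]. Fannjiang, Li and Liao [9] bound the MUSIC error through a detailed study of the cost function, for frequencies at least $8\pi/M$ apart. These results are error bounds and do not give a limit law.

In this paper, we prove the whole theorem from two elementary lemmas. The first expands the moment generating function of a Gaussian quadratic form. It gives the Gaussian limit directly and, through Jensen's inequality, it gives stage 1 without any grid. The second bounds the distance from one steering vector to the span of others. It supplies every geometric estimate we need, for both spacings at once. A matrix identity replaces the contour integrals, and stage 4 becomes one application of the Cauchy–Schwarz inequality.

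Several of these tools are borrowed. Integrating exponential moments over the frequency is an idea of Salem and Zygmund [10], and our use of convexity is akin to Berezin's inequality [11]. The second lemma is a filter form of the dilated interpolation polynomials of Li and Liao [12] and Li [13]. The matrix identity follows the method of Davis and Kahan [14]. Our contribution is the resulting route to the CLT, including the lower bound on the variance.

Section II gives the models, and Sections III and IV state the results. Appendices A–C contain the complete proof of the CLT. Appendix D contains two complements that the proof does not use.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $(\cdot)^\sharp$ the pseudo-inverse. We write $|x|_{\mathbb T}$ for the distance from $x$ to $2\pi\mathbb Z$, and $\mathcal N_{\mathbb C}$ for the circular Gaussian law. For vectors and matrices, $\mathcal O(\cdot)$ refers to $\|\cdot\|$.

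## II. MODELS AND ASSUMPTIONS

The snapshots are the columns of $\mathbf Y=\mathbf{AS}+\mathbf V$, where $\mathbf V$ has i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2)$ entries and

$$\mathbf A=[\mathbf a(\theta_1),\dots,\mathbf a(\theta_K)],\qquad \mathbf a(\theta)=\frac1{\sqrt M}\big(e^{ij\theta}\big)_{0\le j<M}.$$

We let $M\to\infty$ with $M/N\to c\in(0,\infty)$. The number $K$, the noise power $\sigma^2>0$ and the positive definite matrix $\boldsymbol\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_K)$ are fixed. The DoA may vary with $M$. The two signal models are those of [1].

**Assumption 1** (Conditional model). *$\mathbf S$ is non-random, and $\mathbf D=\mathbf{SS}^*/N-\boldsymbol\Gamma$ is $o(N^{-1/4})$.*

**Assumption 2** (Unconditional model). *The columns of $\mathbf S$ are i.i.d. $\mathcal N_{\mathbb C}(\mathbf 0,\boldsymbol\Gamma)$ and independent of $\mathbf V$. In this case we set $\mathbf D=\mathbf 0$.*

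The SCM is $\hat{\mathbf R}=\mathbf{YY}^*/N$, and we write

$$\mathbf B=\mathbf A\boldsymbol\Gamma\mathbf A^*,\qquad \overline{\mathbf R}=\mathbf B+\sigma^2\mathbf I,\qquad \mathbf R=\mathbb E\hat{\mathbf R}=\overline{\mathbf R}+\mathbf{ADA}^*.$$

The matrix $\overline{\mathbf R}$ is Toeplitz, and $\|\mathbf R\|=\mathcal O(1)$ because $\|\mathbf A\|^2\le K$. In both models the snapshots are independent Gaussian vectors with a common covariance $\boldsymbol\Sigma$. It equals $\sigma^2\mathbf I$ under Assumption 1 and $\mathbf R$ under Assumption 2.

Each $\theta_k$ is sought in a deterministic compact interval $\mathcal I_k$.

**Assumption 3** (Search intervals). *There is $\delta\in(0,1]$ such that, for all large $M$ and all $k$, the interval $\mathcal I_k$ contains $[\theta_k-\delta/M,\theta_k+\delta/M]$ and lies at distance at least $\delta/M$ from every point $\theta_l+2\pi j$ with $j\in\mathbb Z$ and $(l,j)\ne(k,0)$.*

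**Remark 1.** Assumption 3 holds for fixed DoA in $(-\pi,\pi)$ and fixed intervals $\mathcal I_k\subset(-\pi,\pi]$, provided that $\theta_k$ is interior to $\mathcal I_k$ and is the only DoA in it. These two conditions are implicit in [1]. Without them, the error has constant sign or the ideal cost function has several zeros in $\mathcal I_k$. Close sources are discussed in Section IV-C.

## III. THE RECTIFIED SCM

Let $\pi_{\mathcal T}$ replace each entry of a matrix by the average of its diagonal:

$$[\pi_{\mathcal T}(\mathbf X)]_{p,q}=\frac1{M-|p-q|}\sum_{p'-q'=p-q}[\mathbf X]_{p',q'}.$$

This is the orthogonal projection onto Toeplitz matrices for the Frobenius inner product, and it commutes with taking adjoints. The rectified SCM and its error are

$$\tilde{\mathbf R}=\pi_{\mathcal T}(\hat{\mathbf R}),\qquad \mathbf E=\tilde{\mathbf R}-\overline{\mathbf R},\qquad\varepsilon=\|\mathbf E\|.$$

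The following result contains [1, Th. 1] and is proved in Appendix A.

**Theorem 1.** *Under Assumption 1 or 2, and for arbitrary DoA, both $\varepsilon$ and $\|\tilde{\mathbf R}-\mathbf R\|$ are $o(M^{-1/4})$ almost surely (a.s.).*

## IV. A STATISTICAL ANALYSIS OF R-MUSIC

### A. Consistency of R-MUSIC

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf A^*$. Let $\tilde{\boldsymbol\Pi}$ project onto the span of orthonormal eigenvectors for the $M-K$ smallest eigenvalues of $\tilde{\mathbf R}$. The R-MUSIC estimate is any measurable choice of

$$\tilde\theta_k\in\operatorname*{argmin}_{\theta\in\mathcal I_k}\|\tilde{\boldsymbol\Pi}\mathbf a(\theta)\|^2.$$

From now on we fix $k$ and abbreviate

$$\mathbf a=\mathbf a(\theta_k),\qquad\mathbf b=\frac{\mathbf a'(\theta_k)}M,\qquad\mathbf d=\boldsymbol\Pi\mathbf b,\qquad\mathbf g=\mathbf B^\sharp\mathbf a.$$

The next statement is deterministic and is proved in Appendix B.

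**Proposition 1.** *Under Assumption 3, for all large $M$ and whenever $\varepsilon\le\varepsilon_0$, both $\tilde{\boldsymbol\Pi}-\boldsymbol\Pi$ and $M(\tilde\theta_k-\theta_k)$ are $\mathcal O(\varepsilon)$, and*

$$M(\tilde\theta_k-\theta_k)=\frac{\mathrm{Re}(\mathbf d^*\mathbf E\mathbf g)}{\|\mathbf d\|^2}+\mathcal O(\varepsilon^2).\tag{1}$$

*Here $\varepsilon_0>0$ and the implied constants depend only on $K,\boldsymbol\Gamma,\delta$.*

Together with Theorem 1, this immediately gives [1, Cor. 1 and Th. 2].

**Theorem 2.** *Under Assumption 1 or 2, and Assumption 3, $\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|\to0$ and $M(\tilde\theta_k-\theta_k)\to0$ a.s.*

### B. Asymptotic normality of R-MUSIC

For Hermitian $\mathbf H$, define

$$v(\mathbf H)=\mathrm{Tr}\big(\mathbf H\boldsymbol\Sigma\mathbf H(2\mathbf R-\boldsymbol\Sigma)\big)=\begin{cases}\sigma^4\|\mathbf H\|_F^2+2\sigma^2\big\|\mathbf{HAS}/\sqrt N\big\|_F^2&\text{(Assumption 1)},\\[2pt] \|\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}\|_F^2&\text{(Assumption 2)}.\end{cases}$$

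Since $\sigma^2\mathbf I\preceq\boldsymbol\Sigma\preceq\mathbf R$ and $\sigma^2\mathbf I\preceq2\mathbf R-\boldsymbol\Sigma\preceq2\mathbf R$, we have

$$\sigma^4\|\mathbf H\|_F^2\le v(\mathbf H)\le2\|\mathbf R\|^2\|\mathbf H\|_F^2.\tag{2}$$

The quantities in [1, Eqs. (9)–(11), (16)] then read

$$\mathbf T_k=\tfrac12\pi_{\mathcal T}(\mathbf{gd}^*+\mathbf{dg}^*),\qquad\Delta_k=\frac{\mathrm{Tr}(\mathbf{ADA}^*\mathbf T_k)}{M\|\mathbf d\|^2},\qquad\rho_k^2=\frac{c\,v(\mathbf T_k)}{\|\mathbf d\|^4}.$$

The bias $\Delta_k$ vanishes in the unconditional model. The main theorem, proved in Appendix C, therefore contains both [1, Th. 3] and [1, Th. 4].

**Theorem 3.** *Under Assumption 1 or 2, and Assumption 3, for each $k=1,\dots,K$,*

$$\frac{M^{3/2}(\tilde\theta_k-\theta_k-\Delta_k)}{\rho_k}\xrightarrow[M\to\infty]{\mathcal D}\mathcal N(0,1).$$

The explicit variance of [1, Eq. (18)] is recovered in Appendix D.

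**Corollary 1.** *If moreover the DoA are fixed, then $\Delta_k=o(M^{-2})$ and $\rho_k^2\to6c\sigma^2(\gamma_k+\sigma^2)/\gamma_k^2$.*

### C. Comments on closely spaced DoA

The scenario of [1, Sec. IV-D] has $K=2$, $\boldsymbol\Gamma=\mathbf I$, $\theta_2=\theta_1+\alpha/M$ and

$$\mathcal I_k=\Big[\theta_k-\frac{\alpha-\eta}{2M},\ \theta_k+\frac{\alpha+\eta}{2M}\Big],\qquad0<\eta<\alpha.$$

Assumption 3 holds with $\delta=\min\{1,(\alpha-\eta)/2\}$, so Theorems 2 and 3 apply.

**Remark 2.** The last display of [1, Sec. IV-D] is written without $\Delta_k$. Under Assumption 1 this term must in general be kept: Appendix D gives an example with $M^{3/2}\Delta_1/\rho_1\to\infty$.

## V. CONCLUSION

The CLT for R-MUSIC follows from three facts. The rectified SCM has error $\varepsilon=o(M^{-1/4})$. The scaled DoA error is linear in that error up to $\mathcal O(\varepsilon^2)$. The linear term is a Gaussian quadratic form whose normalized variance stays away from zero. Each fact has one proof for both signal models and for all spacings of at least a fixed fraction of a beamwidth.

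## APPENDIX A
## PROOF OF THEOREM 1

### A. Preliminary result

For a deterministic Hermitian matrix $\mathbf H$, let $Z(\mathbf H)=\sqrt N\,\mathrm{Tr}\big((\hat{\mathbf R}-\mathbf R)\mathbf H\big)$.

**Lemma 1.** *If $t\in\mathbb R$ and $\tau=|t|\,\|\mathbf R\|\,\|\mathbf H\|_F/\sqrt N\le\frac12$, then*

$$\Big|\log\mathbb Ee^{tZ(\mathbf H)}-\tfrac12t^2v(\mathbf H)\Big|\le\tau\,t^2v(\mathbf H).$$

*Proof.* For $w\sim\mathcal N_{\mathbb C}(\mu,1)$ and $-1<x<1$, completing the square gives $\mathbb Ee^{x|w|^2}=(1-x)^{-1}e^{|\mu|^2x/(1-x)}$. Hence

$$\log\mathbb Ee^{x(|w|^2-\mathbb E|w|^2)}=\sum_{p\ge2}\Big(\frac1p+|\mu|^2\Big)x^p.$$

Write $\boldsymbol\Sigma^{1/2}\mathbf H\boldsymbol\Sigma^{1/2}=\mathbf U\,\mathrm{diag}(\lambda_j)\mathbf U^*$ with $\mathbf U$ unitary. The entries $w_{jn}$ of $\mathbf U^*\boldsymbol\Sigma^{-1/2}\mathbf Y$ are independent circular Gaussians of variance one, and

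$$tZ(\mathbf H)=\sum_{j,n}x_j\big(|w_{jn}|^2-\mathbb E|w_{jn}|^2\big),\qquad x_j=\frac{t\lambda_j}{\sqrt N},\qquad|x_j|\le\tau.$$

With $\beta_j=N^{-1}\sum_n|\mathbb Ew_{jn}|^2$, it follows that

$$\log\mathbb Ee^{tZ(\mathbf H)}=\sum_{p\ge2}N\sum_j\Big(\frac1p+\beta_j\Big)x_j^p.$$

We have $\sum_j\lambda_j^2=\mathrm{Tr}(\mathbf H\boldsymbol\Sigma\mathbf H\boldsymbol\Sigma)$. Since $(\mathbb E\mathbf Y)(\mathbb E\mathbf Y)^*/N=\mathbf R-\boldsymbol\Sigma$, we also have $\sum_j\lambda_j^2\beta_j=\mathrm{Tr}(\mathbf H\boldsymbol\Sigma\mathbf H(\mathbf R-\boldsymbol\Sigma))$. So the term $p=2$ equals $t^2v(\mathbf H)/2$. The term of order $p$ is at most $\tau^{p-2}$ times this in absolute value, and $\sum_{p\ge3}\tau^{p-2}\le2\tau$. ∎

### B. The proof

Consider the Hermitian Toeplitz matrix $\boldsymbol\Xi=(\xi_{p-q})=\sqrt N\,\pi_{\mathcal T}(\hat{\mathbf R}-\mathbf R)$. As in [1], its symbol is a centered quadratic form:

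$$f(\nu)=\sum_{|m|<M}\xi_me^{-im\nu}=Z(\mathbf L(\nu)),\qquad[\mathbf L(\nu)]_{p,q}=\frac{e^{i(p-q)\nu}}{M-|p-q|}.$$

Here $\|\mathbf L(\nu)\|_F^2=\sum_{|m|<M}(M-|m|)^{-1}\le2(1+\log M)$. By (2) and Lemma 1 with $t=\pm1$, there is a constant $C$ such that, for all large $M$ and all $\nu$,

$$\mathbb E\cosh f(\nu)\le e^{v(\mathbf L(\nu))}\le M^C.$$

Choose a unit vector $\mathbf x$ with $|\mathbf x^*\boldsymbol\Xi\mathbf x|=\|\boldsymbol\Xi\|$, and put $\varphi(\nu)=M|\mathbf a(\nu)^*\mathbf x|^2\le M$. Expanding the square shows that $\varphi$ is a probability density for $d\nu/2\pi$ on $[-\pi,\pi]$, and that $\mathbf x^*\boldsymbol\Xi\mathbf x=\int f\varphi\,d\nu/2\pi$. Jensen's inequality gives

$$\cosh\|\boldsymbol\Xi\|\le\int_{-\pi}^{\pi}\varphi(\nu)\cosh f(\nu)\,\frac{d\nu}{2\pi}\le M\int_{-\pi}^\pi\cosh f(\nu)\,\frac{d\nu}{2\pi}.$$

Thus $\mathbb E\cosh\|\boldsymbol\Xi\|\le M^{C+1}$, and Markov's inequality yields $\mathbb P\big(\|\boldsymbol\Xi\|\ge(C+3)\log M\big)\le2M^{-2}$. By the Borel–Cantelli lemma, $\|\boldsymbol\Xi\|=\mathcal O(\log M)$ a.s.

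The rows of $\mathbf A$ have norm $\sqrt{K/M}$. The entries of $\mathbf{ADA}^*$, and hence those of $\pi_{\mathcal T}(\mathbf{ADA}^*)$, are therefore bounded by $K\|\mathbf D\|/M$. So both matrices have norm at most $K\|\mathbf D\|=o(M^{-1/4})$. The theorem follows from

$$\mathbf E=N^{-1/2}\boldsymbol\Xi+\pi_{\mathcal T}(\mathbf{ADA}^*),\qquad\tilde{\mathbf R}-\mathbf R=\mathbf E-\mathbf{ADA}^*.\qquad∎$$

## APPENDIX B
## PROOF OF PROPOSITION 1

### A. Preliminary results

**Lemma 2.** *Let $M\ge2K$, $0\le r\le K$ and $\kappa=2^{-1/2}(4\pi K)^{-K}$. For all real $\theta,\phi_1,\dots,\phi_r$,*

$$\mathrm{dist}\big(\mathbf a(\theta),\mathrm{span}\{\mathbf a(\phi_1),\dots,\mathbf a(\phi_r)\}\big)\ge\kappa\prod_{l=1}^r\min\{1,M|\theta-\phi_l|_{\mathbb T}\}.$$

*Proof.* We may assume that each $\omega_l=|\theta-\phi_l|_{\mathbb T}$ is positive. Set $m_l=\lfloor\min\{M/(2K),\pi/\omega_l\}\rfloor$. Since $m_l\omega_l\le\pi$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

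$$|e^{im_l\theta}-e^{im_l\phi_l}|=2\sin\frac{m_l\omega_l}2\ge\frac{2m_l\omega_l}\pi\ge\frac{\min\{1,M\omega_l\}}{2\pi K}.$$

The filter $(x_j)\mapsto(x_{j+m_l}-e^{im_l\phi_l}x_j)$ shortens a vector by $m_l$ entries and has norm at most 2. It multiplies a sequence $(e^{ij\psi})_j$ by $e^{im_l\psi}-e^{im_l\phi_l}$. The composition $\boldsymbol\Phi$ of the $r$ filters thus annihilates every $\mathbf a(\phi_l)$ and leaves at least $M/2$ entries. For $\mathbf y$ in the span,

$$2^r\|\mathbf a(\theta)-\mathbf y\|\ge\|\boldsymbol\Phi\mathbf a(\theta)\|\ge2^{-1/2}\prod_{l=1}^r|e^{im_l\theta}-e^{im_l\phi_l}|.\qquad∎$$

Put $\kappa_0=\kappa\delta^{K-1}$. Under Assumption 3, the lemma applied to all $K$ DoA gives

$$\|\boldsymbol\Pi\mathbf a(\theta)\|\ge\kappa_0\min\{\delta,M|\theta-\theta_k|\},\qquad\theta\in\mathcal I_k.\tag{3}$$

Dividing by $M|\theta-\theta_k|$ and letting $\theta\to\theta_k$ shows that $\|\mathbf d\|\ge\kappa_0$.

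The lemma also shows that each column of $\mathbf A$ is at distance at least $\kappa_0$ from the span of the others. Hence $\|\mathbf{Ax}\|\ge\kappa_0\max_l|x_l|$ for all $\mathbf x$. In particular, $\mathbf B$ has rank $K$, and $\mathbf B^\sharp$ and $\mathbf g$ are $\mathcal O(1)$.

### B. The proof

*The projector.* Let $\mathbf Q=\tilde{\boldsymbol\Pi}(\tilde{\mathbf R}-\sigma^2\mathbf I)=\tilde{\boldsymbol\Pi}(\mathbf B+\mathbf E)$, and note that $\mathbf Q=\mathbf Q\tilde{\boldsymbol\Pi}$. By Weyl's inequality, the ordered eigenvalues of $\mathbf B+\mathbf E$ and $\mathbf B$ differ by at most $\varepsilon$. The $M-K$ smallest eigenvalues of $\mathbf B$ vanish, so $\|\mathbf Q\|\le\varepsilon$. Multiplying the definition of $\mathbf Q$ by $\mathbf B^\sharp$ gives

$$\tilde{\boldsymbol\Pi}(\mathbf I-\boldsymbol\Pi)=\mathbf Q\mathbf B^\sharp-\tilde{\boldsymbol\Pi}\mathbf E\mathbf B^\sharp.\tag{4}$$

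This matrix is $\mathcal O(\varepsilon)$ and has rank at most $K$. Since the two projectors have the same trace,

$$\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|_F^2=2\|\tilde{\boldsymbol\Pi}(\mathbf I-\boldsymbol\Pi)\|_F^2=\mathcal O(\varepsilon^2).$$

As $\boldsymbol\Pi\mathbf g=\mathbf 0$, we get $\mathbf{Qg}=\mathbf Q(\tilde{\boldsymbol\Pi}-\boldsymbol\Pi)\mathbf g=\mathcal O(\varepsilon^2)$. Applying (4) to $\mathbf a$ now yields

$$\tilde{\boldsymbol\Pi}\mathbf a=-\boldsymbol\Pi\mathbf{Eg}+\mathcal O(\varepsilon^2).\tag{5}$$

*The minimizer.* Write $u=M(\tilde\theta_k-\theta_k)$, $\tilde{\mathbf a}=\mathbf a(\tilde\theta_k)$ and $\tilde{\mathbf b}=\mathbf a'(\tilde\theta_k)/M$. By minimality, $\|\tilde{\boldsymbol\Pi}\tilde{\mathbf a}\|\le\|\tilde{\boldsymbol\Pi}\mathbf a\|=\mathcal O(\varepsilon)$, and so $\boldsymbol\Pi\tilde{\mathbf a}=\mathcal O(\varepsilon)$. If $\varepsilon_0$ is small enough, (3) forces $|u|<\delta$ and $u=\mathcal O(\varepsilon)$. In particular, $\tilde\theta_k$ is interior to $\mathcal I_k$.

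Because $\|\mathbf a''(\theta)\|\le M^2$ for all $\theta$, we have $\tilde{\mathbf a}=\mathbf a+u\mathbf b+\mathcal O(\varepsilon^2)$ and $\tilde{\mathbf b}=\mathbf b+\mathcal O(\varepsilon)$. With (5) and $\|\mathbf b\|\le1$, this gives

$$\tilde{\boldsymbol\Pi}\tilde{\mathbf a}=u\mathbf d-\boldsymbol\Pi\mathbf{Eg}+\mathcal O(\varepsilon^2),\qquad\tilde{\boldsymbol\Pi}\tilde{\mathbf b}=\mathbf d+\mathcal O(\varepsilon).$$

The derivative of the cost function vanishes at $\tilde\theta_k$, so

$$0=\mathrm{Re}\big((\tilde{\boldsymbol\Pi}\tilde{\mathbf b})^*\tilde{\boldsymbol\Pi}\tilde{\mathbf a}\big)=u\|\mathbf d\|^2-\mathrm{Re}(\mathbf d^*\mathbf{Eg})+\mathcal O(\varepsilon^2).$$

Dividing by $\|\mathbf d\|^2\ge\kappa_0^2$ proves (1). ∎

## APPENDIX C
## PROOF OF THEOREM 3

Since $\pi_{\mathcal T}$ is self-adjoint, every Hermitian $\mathbf X$ satisfies

$$\mathrm{Tr}(\mathbf X\mathbf T_k)=\mathrm{Re}\big(\mathbf d^*\pi_{\mathcal T}(\mathbf X)\mathbf g\big).\tag{6}$$

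We use this identity twice.

*The variance.* First take $\mathbf X=\mathbf G$, where $\mathbf G=\mathbf{ba}^*+\mathbf{ab}^*$. This matrix is Toeplitz, being the derivative of $\mathbf a(\theta)\mathbf a(\theta)^*/M$ at $\theta_k$, and $\|\mathbf G\|_F\le2$. We have $\mathbf d^*\mathbf a=0$ and $\mathbf d^*\mathbf b=\|\mathbf d\|^2$. As $\mathbf A$ has full column rank, $\mathbf A^*\mathbf B^\sharp\mathbf A=\boldsymbol\Gamma^{-1}$, so $\mathbf a^*\mathbf g=1/\gamma_k$. By (6) and the Cauchy–Schwarz inequality,

$$\|\mathbf d\|^2/\gamma_k=\mathrm{Tr}(\mathbf G\mathbf T_k)\le2\|\mathbf T_k\|_F.$$

Combining this with (2), we obtain

$$\rho_k\ge\frac{\sqrt c\,\sigma^2}{2\gamma_k}.\tag{7}$$

*The limit law.* Next take $\mathbf X=\hat{\mathbf R}-\overline{\mathbf R}=(\hat{\mathbf R}-\mathbf R)+\mathbf{ADA}^*$, whose projection is $\mathbf E$. Then (6) reads

$$\mathrm{Re}(\mathbf d^*\mathbf{Eg})=N^{-1/2}Z(\mathbf T_k)+M\|\mathbf d\|^2\Delta_k.$$

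By Theorem 1, (1) applies a.s. for all large $M$. With $\mathbf H=\mathbf T_k/\sqrt{v(\mathbf T_k)}$, (1) and (7) give

$$\frac{M^{3/2}(\tilde\theta_k-\theta_k-\Delta_k)}{\rho_k}=\sqrt{\frac M{cN}}\;Z(\mathbf H)+\mathcal O\big(\sqrt M\varepsilon^2\big).$$

The remainder tends to zero a.s. by Theorem 1, and $M/(cN)\to1$.

Finally, $v(\mathbf H)=1$, and $\|\mathbf H\|_F\le\sigma^{-2}$ by (2). Lemma 1 therefore gives $\mathbb Ee^{tZ(\mathbf H)}\to e^{t^2/2}$ for every real $t$. Pointwise convergence on $\mathbb R$ of moment generating functions to that of a given law implies convergence in distribution to that law [15]. Hence $Z(\mathbf H)\to\mathcal N(0,1)$ in distribution, and the theorem follows. ∎

## APPENDIX D
## PROOFS OF COROLLARY 1 AND REMARK 2

Let $\mathbf h=\mathbf b-(\mathbf a^*\mathbf b)\mathbf a$. Then $\mathbf h\perp\mathbf a$ and $\|\mathbf h\|^2=(M^2-1)/(12M^2)$. Since $\mathbf a^*\mathbf b$ is purely imaginary, $\mathbf G=\mathbf{ha}^*+\mathbf{ah}^*$.

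### A. Proof of Corollary 1

For $l\ne k$, the partial sums of $\sum_je^{ij(\theta_k-\theta_l)}$ are bounded. Thus $\mathbf a(\theta_l)^*\mathbf a=\mathcal O(1/M)$, and summation by parts gives $\mathbf a(\theta_l)^*\mathbf b=\mathcal O(1/M)$. Up to errors $\mathcal O(1/M)$ in Frobenius norm, we then have successively

$$\mathbf A^*\mathbf A\simeq\mathbf I,\quad\mathbf g\simeq\frac{\mathbf a}{\gamma_k},\quad\mathbf d\simeq\mathbf h,\quad\mathbf T_k\simeq\frac{\mathbf G}{2\gamma_k},\quad\mathbf T_k\mathbf A\simeq\frac{\mathbf h\mathbf e_k^*}{2\gamma_k},\quad\mathbf A^*\mathbf T_k\mathbf A\simeq\mathbf 0,$$

where $\mathbf e_k$ is the $k$-th coordinate vector. The fourth relation holds because $\pi_{\mathcal T}$ fixes $\mathbf G$ and does not increase the Frobenius norm.

The last relation gives $\Delta_k=\mathcal O(\|\mathbf D\|/M^2)$. Since $\|\mathbf G\|_F^2=2\|\mathbf h\|^2$, both models yield

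$$v(\mathbf T_k)=\frac{\sigma^2(\sigma^2+\gamma_k)}{2\gamma_k^2}\|\mathbf h\|^2+o(1).$$

The limit of $\rho_k^2$ follows from $\|\mathbf h\|^2\to1/12$. ∎

### B. Example for Remark 2

Take $k=1$, $K=2$, $\boldsymbol\Gamma=\mathbf I$, $\theta_1=0$ and $\theta_2=2\pi/M$, so that $\mathbf a_2=\mathbf a(\theta_2)$ is orthogonal to $\mathbf a$. Put $z=\mathbf a_2^*\mathbf b$ and $\mathbf X=z\mathbf a_2\mathbf a^*+\bar z\mathbf a\mathbf a_2^*$. Then $\mathbf g=\mathbf a$, $\mathbf d=\mathbf h-z\mathbf a_2$ and $2\mathbf T_1=\mathbf G-\pi_{\mathcal T}(\mathbf X)$. Hence

$$\mathrm{Tr}(\mathbf X\mathbf T_1)=|z|^2-\tfrac12\|\pi_{\mathcal T}(\mathbf X)\|_F^2\ge|z|^2\big(1-2\|\pi_{\mathcal T}(\mathbf a_2\mathbf a^*)\|_F^2\big).$$

Direct summation gives $|z|=(2M\sin(\pi/M))^{-1}\to1/(2\pi)$ and, using $\sin\pi s\le\pi s$,

$$\|\pi_{\mathcal T}(\mathbf a_2\mathbf a^*)\|_F^2\to\frac2{\pi^2}\int_0^1\frac{\sin^2\pi s}s\,ds\le\frac4{\pi^2}<\frac12.$$

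So $\liminf\mathrm{Tr}(\mathbf X\mathbf T_1)>0$. Choose $\mathbf S$ with

$$\mathbf D=N^{-1/3}\begin{pmatrix}0&\bar z\\z&0\end{pmatrix}.$$

Assumption 1 holds and $\mathbf{ADA}^*=N^{-1/3}\mathbf X$, so $M^{3/2}\Delta_1\to\infty$. On the other hand, $\rho_1$ is bounded, by (2), $\|\mathbf T_1\|_F\le1$ and $\|\mathbf d\|\ge\kappa_0$. ∎

## REFERENCES

[1] P. Vallet and P. Loubaton, "On the performance of MUSIC with Toeplitz rectification in the context of large arrays," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] J. Cadzow, "Signal enhancement using canonical projection operators," in *Proc. IEEE ICASSP*, 1987, pp. 673–676.

[3] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramer-Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 5, pp. 720–741, 1989.

[4] F. Li, H. Liu, and R. J. Vaccaro, "Performance analysis for DOA estimation algorithms: unification, simplification, and observations," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 29, no. 4, 1993.

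[5] W. Hachem, P. Loubaton, X. Mestre, J. Najim, and P. Vallet, "Large information plus noise random matrix models and consistent subspace estimation in large sensor networks," *Random Matrices: Theory Appl.*, vol. 1, no. 2, 2012.

[6] P. Vallet, X. Mestre, and P. Loubaton, "Performance analysis of an improved MUSIC DoA estimator," *IEEE Trans. Signal Process.*, vol. 63, no. 23, pp. 6407–6422, 2015.

[7] M. Kabanava and H. Rauhut, "Masked Toeplitz covariance estimation," arXiv:1709.09377.

[8] Y. Chen, Y. Chi, and A. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," arXiv:1310.0807.

[9] A. Fannjiang, W. Li, and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," arXiv:2504.06842.

[10] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, pp. 245–301, 1954.

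[11] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izv.*, vol. 6, 1972.

[12] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," arXiv:1709.03146.

[13] W. Li, "Multiscale estimates for the condition number of non-harmonic Fourier matrices," arXiv:2308.00617.

[14] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, no. 1, pp. 1–46, 1970.

[15] J. H. Curtiss, "A note on the theory of moment generating functions," *Ann. Math. Statist.*, vol. 13, no. 4, pp. 430–433, 1942.
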